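# Estimation of a Counting Process Without Penalty or Eigenvalue Conditions: Feedback Costs a Logarithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

Order book covariates are strongly collinear, and they react to the events that they should predict. We ask how much the sign constrained least squares estimator of a linear intensity loses, relative to the best estimator for the same covariate path had that path been fixed in advance. We suppose that the intensity is bounded and that each of the $K$ covariates, valued in $[0,1]$, is neither negligible nor concentrated in spikes. Their dependence on each other and on past events is unrestricted. We prove an oracle inequality with leading constant one for the in sample error. Its remainder solves Le Cam's local entropy equation for the realized path, with the sample length $T$ divided by a logarithm. Suppose also that the model is correct, that the intensity and the sample means of the covariates are bounded away from zero, and that $\log K=O(T)$. Then the squared error exceeds the local minimax bound for the fixed path by at most a factor of order $\log(KT)$. For this estimator, the factor cannot be improved. Without the sign constraint, four such covariates can make least squares inconsistent.

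**Key Words:** Adaptive design, counting process, local entropy, minimax rate, nonnegative least squares.

**JEL Codes:** C13, C14, C58

## 1 Introduction

Let $N$ be a counting process with predictable intensity $\lambda^*$, and let $M(t):=N(t)-\int_0^t\lambda^*(r)dr$. Let $X$ be a predictable process with values in $[0,1]^K$. Mucciante and Sancetta (2022) fit the model

$$\lambda_b(t):=X(t)'b,\qquad b\ge 0,\tag{1}$$

by least squares on $[0,T]$, with no penalty. Under sparsity and three eigenvalue conditions, they obtain rates close to those known for regression with fixed design and Gaussian errors.

It is natural to ask whether this agreement is due to their conditions or to the estimator itself. Their covariates include several transformations of the same variable, so the Gram matrix can be close to singular. They also include moving averages of past durations and trades, so the Gram matrix is a function of the noise. We refer to dependence of $X$ on the past of $N$ as feedback.

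To state the question without eigenvalue conditions, we freeze the covariate path that was observed. We then consider the experiment in which that path is given in advance and the events are drawn afresh. In this experiment there is no feedback, and we allow any estimator, whether penalized or not. How much worse is the unpenalized estimator, on the actual data, than the best estimator in the frozen experiment?

Under the boundedness conditions listed in the abstract, the worst case loss is a factor of order $\log(KT)$.

### 1.1 Remarks on the Model Restrictions

For a general convex model no such comparison holds, for two reasons. First, even with fixed design, least squares can miss the minimax rate by a polynomial factor (Zhang, 2013, Chatterjee, 2014).

Second, with feedback, the realized path can understate the scope for overfitting. Let $N$ be a unit rate Poisson process, and regress it on an increasing function of a variable $Z$ that is updated once per unit of time. Choose $Z$ by bisection, moving down after a period with an event and up otherwise. In the end, all the empty periods rank below all the others. The fitted intensity is zero on them, so it is inconsistent. On the same path, frozen, this would be an ordinary isotonic regression.

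The example needs about $2^T$ step functions to be written in the form (1). We show that, in (1), both difficulties are governed by the logarithm of the number of covariates and of the sample length.

### 1.2 Contributions and Relation to Other Work

The main result is Theorem 1, which bounds the error by the local entropy of the model along the realized path. It needs neither sparsity, ergodicity, nor correct sign restrictions. Local entropy is the classical measure of statistical difficulty (Le Cam, 1973, Neykov, 2023), and Theorem 2 records the corresponding lower bound. Theorem 3 shows that the logarithm between the two cannot be removed for this estimator.

Meinshausen (2013) and Slawski and Hein (2013) give sufficient conditions for a sign constraint to replace a penalty in regression with fixed design. Chatterjee (2014), Bellec (2018) and Shang (2026) study constrained least squares at a given parameter, also without feedback.

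The closest optimality result is that of Zhang (2013); see also arXiv:2612.45530. For any fixed design with Gaussian errors, he constructs a projected least squares estimator that is minimax over a given $\ell_1$ ball, up to a logarithmic factor. From him we borrow the idea of splitting the design into a low dimensional part and a remainder with short columns. Here the parameter set is neither symmetric nor bounded, the comparison is local, and the estimator is left unmodified. Most importantly, with feedback the split depends on the whole sample, so martingale inequalities cannot be applied to its two parts.

Known bounds that allow for feedback use conditions on the Gram matrix (Hansen et al., 2015), its determinant (Lai and Wei, 1982), sparsity (Abbasi-Yadkori et al., 2012), or covers made of predictable processes (van de Geer, 1995, Rakhlin et al., 2015). Foster et al. (2017) use decoupling to obtain regret bounds in terms of a realized complexity, but that complexity is not localized. We are not aware of an earlier bound in terms of the realized local entropy.

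Our proof applies martingale inequalities only to sparse vectors. The new ingredient is deterministic. Every point of a finitely generated cone of nonnegative functions has a sparse approximation whose size is controlled by the local entropy, and which preserves any given linear functional. We take this functional to be the noise. The result is related to the theorems of Carathéodory and Maurey (Pisier, 1981). Its proof uses an extremal problem in the manner of John (1948) and a selection step in the manner of Bourgain and Tzafriri (1987).

Section 2 states the assumptions and results. Section 3 applies them to a monotone impact function, and Section 4 concludes. All proofs are in Section A.1 of the Supplementary Material.

## 2 Assumptions and Results

### 2.1 The Estimation Problem

The estimator $\hat b$ is any solution of

$$\min_{b\ge0}\left\{-2\int_0^T\lambda_b(t)\,dN(t)+\int_0^T\lambda_b(t)^2dt\right\}.\tag{2}$$

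Let $\langle f,g\rangle_T:=T^{-1}\int_0^Tfg\,dt$, with norm $\|\cdot\|_T$, and let $\hat\Sigma_{i,j}:=\langle X_i,X_j\rangle_T$. For $b\in\mathbb R^K$ we write $\|b\|_T:=\|X'b\|_T$. The $\ell_p$ norm is $\|b\|_p$, and $\|b\|_0$ counts the nonzero entries.

A covariate that is identically zero on $(0,T]$ does not affect (2). We set its coefficient to zero throughout, and suppose that at least one covariate remains.

For $b\ge0$ and $r>0$, consider sets of vectors $a\ge0$ that satisfy $\|a-b\|_T\le r$ and are at mutual $\|\cdot\|_T$ distance at least $r/2000$. The local entropy $H(b,r)$ is the logarithm of the largest cardinality of such a set. The number 2000 has not been optimized. For a noise level $\tau>0$, the solution of Le Cam's equation is

$$\rho(b,\tau):=\sup\left\{r>0:\ r^2\le\tau^2H(b,r)\right\}.\tag{3}$$

Both quantities depend on the data only through $\hat\Sigma$.

Shrinking a set towards $b$ shows that $H(b,r)$ is nonincreasing in $r$. Moving along one covariate shows that $H(b,r)\ge\log2001>7$. Hence,

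$$\rho^2(b,\tau)\ge7\tau^2,\qquad \rho(b,\tau)\le(\tau/\tau_0)\,\rho(b,\tau_0)\quad\text{for }\tau\ge\tau_0.\tag{4}$$

### 2.2 Assumptions

**Assumption 1** *(Model Assumption) The intensity satisfies $\lambda^*\le\bar\lambda$ for a constant $\bar\lambda$, and $X$ is predictable with values in $[0,1]^K$.*

**Assumption 2** *(No Spikes Condition) There are an integer $n\ge1$ and constants $\kappa\ge1$, $\eta\in(0,1]$ and $\alpha\in[0,1)$ such that the following holds with probability at least $1-\alpha$. For every covariate that is not identically zero, and every interval $I_i:=((i-1)T/n,\,iT/n]$, $i\le n$,*

$$\hat\Sigma_{j,j}\ge\eta,\qquad \sup_{t\in I_i}X_j(t)\le\kappa\,\frac nT\int_{I_i}X_j(t)\,dt.$$

We call these the Assumptions. All their constants may depend on $T$. Define

$$\ell:=1+\log\frac{K\kappa(T\bar\lambda+n)}{\eta},\qquad \Lambda:=\kappa^2\left(\bar\lambda+\frac{n\ell}{T}\right),\qquad \tau_T^2:=\frac{\Lambda\ell}{T}.$$

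The letter $C$ denotes an absolute constant, which may change from line to line.

### 2.3 Remarks on the Assumptions

**Assumption 1.** We do not require $\lambda^*$ to be of the form (1). In particular, the hypothesized directions of impact may be wrong.

**Assumption 2.** This restricts one covariate at a time, and $\eta$ enters the bounds only through its logarithm. There are two leading cases.

If all the covariates have sample mean at least $m_0$, we can take $n=1$, $\kappa=1/m_0$ and $\eta=m_0^2$. The Positive Eigenvalue Condition of Mucciante and Sancetta (2022), with constant $\nu$, implies this with $m_0=\nu$. If instead the covariates are constant on each $I_i$, we can take $\kappa=1$.

Some condition of this type is needed. Let $T_1\le T$ be the first event time, and let one covariate be $X_j(t)=e^{-(T-t)/\epsilon}1\{t\le T_1\}$. The minimum in (2) equals $-\int_0^T\lambda_{\hat b}^2dt$. Therefore

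$$\int_0^T\lambda_{\hat b}^2dt\ge\frac{\left(\int_0^T X_jdN\right)^2}{\int_0^T X_j^2dt}\ge\frac2\epsilon,$$

which is arbitrarily large.

### 2.4 Results

#### 2.4.1 Prediction Error

**Theorem 1** *Under the Assumptions, with probability at least $1-\alpha-2e^{-\ell}$,*

$$\|\lambda_{\hat b}-\lambda^*\|_T^2\le\|\lambda_b-\lambda^*\|_T^2+C\rho^2(b,\tau_T)$$

*simultaneously for all $b\ge0$ such that $\lambda_b\le\bar\lambda$ on $(0,T]$.*

Any entropy calculation made for a fixed design can therefore be used under feedback. The same is true of statistical dimensions. Let $\mathcal T(b):=\{x(\lambda_a-\lambda_b):a\ge0,\ x\ge0\}$ be the tangent cone at $b$. Let $W$ be a standard Brownian motion independent of the data. The statistical dimension of $\mathcal T(b)$ is

$$d(b):=\mathbb E_W\left(\sup_{f\in\mathcal T(b),\,\|f\|_T\le1}\frac1{\sqrt T}\int_0^Tf\,dW\right)^2.\tag{5}$$

**Corollary 1** *For every path, $b\ge0$ and $\tau>0$, we have $\rho^2(b,\tau)\le C\tau^2d(b)$. Hence, Theorem 1 holds with remainder $C\Lambda\ell\,d(b)/T$.*

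For Gaussian regression with fixed design, the oracle inequality with remainder proportional to $d(b)$ is due to Bellec (2018). The next result shows what our argument gives in the original setting.

**Corollary 2** *Suppose that Assumption 1 holds and that $\lambda^*=\lambda_{b^*}$, where $b^*\ge0$ has support $S$ of cardinality $s\ge1$. Suppose that, with probability going to one, $\|a\|_T^2\ge\nu\|a\|_1^2$ for all $a\ge0$, and $s\|z\|_T^2\ge\phi\|z\|_1^2$ whenever $\|z_{S^c}\|_1\le3\nu^{-1/2}\|z_S\|_1$. If $\bar\lambda,\nu,\phi$ are fixed and positive, and $\log K=O(T)$, then*

$$\|\lambda_{\hat b}-\lambda^*\|_T^2=O_P\left(s\log(KT)/T\right).$$

Mucciante and Sancetta (2022, Corollary 1) obtain $(s^3+s\log K)/T$, which is of larger order when $s^2$ dominates $\log(KT)$. The regression analogue of Corollary 2 is Theorem 2 in Slawski and Hein (2013).

#### 2.4.2 Comparison with the Frozen Experiment

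Fix a covariate path, and let $P_a$ be the law of a Poisson process with intensity $\lambda_a$.

**Theorem 2** *Suppose that $b^*\ge0$ and $\lambda_{b^*}\ge\underline\lambda>0$ on $(0,T]$. Let $\rho_0:=\rho(b^*,\sqrt{\underline\lambda/T})$. Then every estimator $\tilde\lambda$ satisfies*

$$\sup_{a\ge0,\ \|a-b^*\|_T\le\rho_0}P_a\left(\|\tilde\lambda-\lambda_a\|_T\ge\rho_0/8000\right)\ge1/2.$$

This is a standard application of Fano's inequality. It says that $\rho_0^2$ is the order of the minimax squared error in a neighbourhood of $b^*$, even for an estimator that is told the neighbourhood.

**Corollary 3** *Suppose that the Assumptions hold and that $\lambda^*=\lambda_{b^*}\ge\underline\lambda>0$ for some $b^*\ge0$. Compute $\rho_0$ from the realized path. With probability at least $1-\alpha-2e^{-\ell}$,*

$$\|\lambda_{\hat b}-\lambda^*\|_T^2\le C(\Lambda/\underline\lambda)\,\ell\,\rho_0^2.$$

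*The factor multiplying $\rho_0^2$ is $O(\log(KT))$ if $n=1$, the constants $\bar\lambda,\underline\lambda,\kappa,\eta$ are fixed, and $\log K=O(T)$.*

#### 2.4.3 The Price of Feedback

**Theorem 3** *Let $N$ be a unit rate Poisson process. There are a constant $c>0$ and three choices of covariates, depending on $T$, such that the following hold with probability going to one as $T\to\infty$.*

1. *With $K=4$, we have $\|\lambda_{\hat b}-1\|_T^2\ge c(\log T)/T$.*
2. *With $K=2^J+1$, for any integers $J\to\infty$ such that $J\le T$, we have $\|\lambda_{\hat b}-1\|_T^2\ge c(\log K)/T$.*
3. *With $K=4$, the solution of (2) without the sign constraint has squared error at least $c$.*

*In each case the model is correct, and the Assumptions hold with $\bar\lambda=n=1$, $\kappa=2$, $\eta=1/4$ and $\alpha=0$. On every realized path, $d(b^*)\le64$, and in the frozen experiment $\mathbb E\|\lambda_{\hat b}-1\|_T^2\le64/T$.*

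In these examples $\rho_0^2$ is of order $1/T$. Repeating covariates does not change the fit. Hence, the order $\log(KT)$ in Corollary 3 is attained for all $4\le K\le2^T$. The loss is entirely due to feedback, because it disappears when the path is frozen.

The third statement shows that the sign constraint also matters in low dimension. On the same data, Corollary 1 gives the constrained estimator a squared error of order at most $(\log T)/T$.

## 3 Application: Monotone Impact of an Order Book Variable

### 3.1 The Model

Let $Z$ be a predictable variable, such as a volume imbalance, which is constant on each $I_i$. To impose an increasing impact without choosing its shape, take $X_1=1$ and $X_j=1\{Z\ge u_j\}$ for fixed thresholds $u_2,\dots,u_K$.

The conditions of Corollary 2 can easily fail, because two covariates coincide if $Z$ never falls between their thresholds. On the other hand, Assumption 2 always holds, with $\kappa=1$, $\eta=1/n$ and $\alpha=0$.

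**Corollary 4** *For these covariates, under Assumption 1, with probability at least $1-2e^{-\ell}$,*

$$\|\lambda_{\hat b}-\lambda^*\|_T^2\le\inf_{b\ge0,\ \lambda_b\le\bar\lambda}\left\{\|\lambda_b-\lambda^*\|_T^2+C\tau_T^2(1+\|b\|_0)\log(en)\right\}.$$

Suppose that $\bar\lambda$ is fixed, $n$ is of order $T$, and $K$ is polynomial in $T$. An increasing impact with $s\geq 1$ steps at the thresholds is then estimated with squared error $O_P(s(\log T)^3/T)$. This holds however $Z$ responds to past trades.

### 3.2 Scope and Limitations

The results concern the in sample error. Without further conditions, they say nothing about individual coefficients or about covariate values that have not occurred.

Theorem 2 is a statement about a neighbourhood, so a penalized estimator may still do better at particular points. Theorem 3 concerns least squares, and we do not claim that every estimator pays the same price for feedback. The dependence on $\kappa$ and on $\bar\lambda/\underline\lambda$ may not be optimal.

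## 4 Conclusion

For a bounded intensity and covariates that satisfy the No Spikes Condition, the error of the sign constrained estimator is controlled by the local entropy of the realized design. Eigenvalue conditions are one way of making that entropy small. Under the conditions of Corollary 3, when the entropy is large, no estimator is accurate throughout a neighbourhood of the truth, even without feedback. Relative to that benchmark, omitting the penalty and allowing arbitrary feedback together cost one logarithmic factor.

# Supplementary Material

## A.1 Proofs

We write $\tau:=\tau_T$ and $\xi:=T^{-1}\int_0^TX\,dM$. The first order condition for (2) gives, for every $b\ge0$,

$$\langle\lambda_{\hat b}-\lambda^*,\lambda_{\hat b}-\lambda_b\rangle_T\le\xi'(\hat b-b).\tag{A.1}$$

### A.1.1 Preliminary Results

We use four classical facts.

* **Exponential supermartingale** (Brémaud, 1981, Ch. VI). For bounded predictable $\varphi$, we have $\mathbb E\exp\{\int_0^T\varphi\,dN-\int_0^T(e^\varphi-1)\lambda^*dt\}\le1$.
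* **Šidák's inequality** (Šidák, 1967). For jointly Gaussian centered variables $g_i$, we have $\Pr(\max_i|g_i|\le1)\ge\prod_i\Pr(|g_i|\le1)$.
* **Sudakov's inequality** (Ledoux and Talagrand, 1991, Ch. 3). If $m$ jointly Gaussian centered variables have mutual $L_2$ distances at least $\epsilon$, then $\epsilon\sqrt{\log m}\le C\,\mathbb E\max_ig_i$.
* **Fano's inequality** (Tsybakov, 2009, Ch. 2). Suppose that $m$ laws have Kullback-Leibler divergence at most $x$ from a common law. Then any test among them has average error probability at least $1-(x+\log2)/\log m$.

The first lemma is the only probabilistic step in the proof of Theorem 1.

**Lemma 1** *Under the Assumptions, there is an event of probability at least $1-\alpha-2e^{-\ell}$ on which*

$$\xi'(a-c)\le\tfrac18\left(\|a-b\|_T^2+\|c-b\|_T^2\right)+C\tau^2\left(\|a\|_0+\|c\|_0+1\right)\tag{A.2}$$

*for all $a,b,c\ge0$ such that $\lambda_b\le\bar\lambda$.*

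**Proof.** We work on the event in Assumption 2. Note that $\Lambda T\ge1$, and set $F:=300\Lambda$.

*Large values.* Take $\varphi=1_{I_i}$ in the exponential supermartingale, and use $n\le e^\ell$. Outside an event of probability $e^{-\ell}$, we have $N(I_i)\le2\bar\lambda T/n+2\ell$ for all $i$. The total variation of $M$ on each $I_i$ is then at most $3\Lambda T/(n\kappa^2)$.

Suppose that $p:=\sup_{I_i}\lambda_a>F$. Since $a\ge0$, the average of $\lambda_a$ on $I_i$ is at least $p/\kappa$. As $F\ge2\kappa\bar\lambda$, the average of $\lambda_a-\lambda_b$ is at least $p/(2\kappa)$. By Jensen's inequality,

$$\left|\int_{I_i}(\lambda_a-F)_+dM\right|\le\frac{3p\Lambda T}{n\kappa^2}\le\frac{12\Lambda}{p}\int_{I_i}(\lambda_a-\lambda_b)^2dt.$$

Intervals with $p\le F$ contribute nothing. Summing over $i$,

$$\frac1T\left|\int_0^T(\lambda_a-F)_+dM\right|\le\frac1{25}\|a-b\|_T^2.\tag{A.3}$$

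*A union bound.* Let $\mathcal G$ be the set of nonnegative vectors whose entries are multiples of $1/(KT)$. Define

$$L:=\log(K^2FT/\sqrt\eta),\qquad \pi(a):=L\|a\|_0+\eta\|a\|_2^2/F^2.$$

Then $L\le C\ell$. Comparing the sum over each nonzero coordinate with a Gaussian integral,

$$\sum_{a\in\mathcal G}e^{-\pi(a)}\le\left(1+e^{-L}KFT/\sqrt\eta\right)^K\le e.$$

For $a,c\in\mathcal G$, the process $f:=\min(\lambda_a,F)-\min(\lambda_c,F)$ is predictable and $|f|\le F$. Take $\varphi=f/F$ and use $e^x-1-x\le x^2$ for $|x|\le1$. By Markov's inequality and a union bound, outside an event of probability $e^{-\ell}$, all such pairs satisfy

$$\frac1T\int_0^Tf\,dM\le\frac{\bar\lambda}F\|a-c\|_T^2+\frac FT\left(\pi(a)+\pi(c)+\ell+2\right).\tag{A.4}$$

Both $a$ and $\hat\Sigma$ have nonnegative entries. Hence,

$$\eta\|a\|_2^2\le\|a\|_T^2\le2\bar\lambda^2+2\|a-b\|_T^2,$$

and similarly for $c$. Insert this in (A.4), and use $\bar\lambda/F\le1/300$ and $FT\ge300$. Adding (A.3) for $a$ and for $c$ gives (A.2) on $\mathcal G$, with $8/150$ in place of $1/8$.

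*Rounding.* Round a general $a\ge0$ down to $a^-\in\mathcal G$. The support does not grow, and $0\le\lambda_a-\lambda_{a^-}\le1/T$. Therefore

$$|\xi'(a-a^-)|\le3\Lambda/T\le3\tau^2,\qquad\|a^--b\|_T^2\le2\|a-b\|_T^2+2\tau^2.$$

Do the same for $c$. The result follows because $16/150<1/8$. ∎

The next lemma removes covariates one at a time while preserving two linear functionals.

**Lemma 2** *Let $y_1,\dots,y_K$ be vectors in a Euclidean space, and write $Yz:=\sum_jz_jy_j$. Let $Q$ be a symmetric operator such that $0\preceq Q\preceq I$, $\operatorname{tr}(I-Q)\le q$ and $\|Qy_j\|\le\sigma_j$ for all $j$. For every $b\ge0$, $\zeta\in\mathbb R^K$ and $m\ge1$, there is $c\ge0$, with support contained in that of $b$, such that*

$$\sigma'c=\sigma'b,\qquad\zeta'c=\zeta'b,\qquad\|c\|_0\le q+m+3,\qquad\|Y(c-b)\|^2\le(\sigma'b)^2/m.$$

**Proof.** Let $\mathcal P$ be the polyhedron of vectors $c\ge0$ that satisfy the support restriction and the two equalities. Set $f(c):=\|Y(c-b)\|^2$, $R:=\sigma'b$ and $k_0:=\lfloor q+m+3\rfloor$.

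We start from $c=b$ and maintain the following property: $c$ minimizes $f$ among the points of $\mathcal P$ that are supported in $B$, the support of $c$.

Suppose that $k:=|B|>k_0$. Let $\mathcal Z$ be the space of vectors $z$ supported in $B$ with $\sigma'z=\zeta'z=0$. Its dimension is at least $k-2$. Small moves from $c$ along $\mathcal Z$ stay in $\mathcal P$, so minimality gives

$$f(c+z)=f(c)+\|Yz\|^2,\qquad z\in\mathcal Z.$$

We claim that there are $z\in\mathcal Z$ and $j\in B$ such that $z_j=-c_j$ and $\|Yz\|\le R/(k-2-q)$.

If $Y$ is not injective on $\mathcal Z$, take a multiple of a null vector. Otherwise, there are $w_j\in Y\mathcal Z$ such that $z_j=\langle w_j,Yz\rangle$ for all $z\in\mathcal Z$. The orthogonal projection onto $Y\mathcal Z$ is then $\Pi x=\sum_{j\in B}\langle w_j,x\rangle y_j$. In consequence,

$$k-2-q\le\operatorname{tr}(Q\Pi)=\sum_{j\in B}\langle w_j,Qy_j\rangle\le\sum_{j\in B}\sigma_j\|w_j\|\le R\max_{j\in B}\frac{\|w_j\|}{c_j}.$$

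For a maximizing $j$, choose $z$ such that $Yz=-c_jw_j/\|w_j\|^2$. This proves the claim.

Move from $c$ towards $c+z$ until the first coordinate vanishes. Then minimize $f$ over the points of $\mathcal P$ that are supported in the remaining coordinates. The minimum exists, because $f$ is a nonnegative quadratic on a polyhedron. The support has shrunk, and $f$ has grown by at most $R^2/(k-2-q)^2$.

Repeat until the support has at most $k_0$ elements. At that point,

$$f(c)\le\sum_{k>k_0}\frac{R^2}{(k-2-q)^2}\le\frac{R^2}{k_0-2-q}\le\frac{R^2}m.\qquad∎$$

From now on, $\mathcal E$ is the span of the realized covariates, with inner product $\langle\cdot,\cdot\rangle_T$. We say that $D\ge1$ is *admissible at $b$* if there are a symmetric operator $0\preceq Q\preceq I$ on $\mathcal E$ and a vector $\sigma$ such that

$$\operatorname{tr}(I-Q)\le D,\qquad\|QX_j\|_T\le\sigma_j\ \text{ for all }j,\qquad\sigma'a\le\tau D+\sqrt D\,\|a-b\|_T\ \text{ for all }a\ge0.$$

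These objects may depend on the whole sample.

**Proposition 1** *On the event in Lemma 1, if $b\ge0$, $\lambda_b\le\bar\lambda$ and $D$ is admissible at $b$, then*

$$\|\lambda_{\hat b}-\lambda^*\|_T^2\le\|\lambda_b-\lambda^*\|_T^2+C\tau^2D.$$

**Proof.** Let $x:=\|\hat b-b\|_T/\tau$ and $m:=D+\sqrt D\,x$. Both $\sigma'\hat b$ and $\sigma'b$ are at most $\tau m$. Apply Lemma 2, with $y_j=X_j$, $q=D$ and $\zeta=\xi$, to $\hat b$ and to $b$. We obtain $a,c\ge0$ such that

$$\xi'(a-c)=\xi'(\hat b-b),\qquad\|a\|_0,\|c\|_0\le5m,\qquad\|a-\hat b\|_T^2,\ \|c-b\|_T^2\le\tau^2m.$$

In particular, $\|a-b\|_T^2\le2\tau^2(x^2+m)$. By (A.2),

$$\xi'(\hat b-b)\le\tau^2\left(x^2/4+Cm\right)\le\tau^2\left(x^2/2+CD\right).$$

Expanding the squares and using (A.1),

$$\|\lambda_{\hat b}-\lambda^*\|_T^2-\|\lambda_b-\lambda^*\|_T^2\le2\xi'(\hat b-b)-\tau^2x^2\le C\tau^2D.\qquad∎$$

It remains to find an admissible $D$ that is controlled by the local entropy. We write $u\otimes u$ for the operator $x\mapsto\langle u,x\rangle_Tu$.

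**Lemma 3** *Let $\mu$ be a nonnegative combination of the covariates, all of which have nonzero norm. There are $h\in\mathcal E$, a symmetric operator $0\prec Q\preceq I$, and weights $\omega_j\ge0$ with the following properties.*

*For all $j$, $\sigma_j:=\langle h,X_j\rangle_T\ge\|QX_j\|_T$. With $v_j:=X_j/\sigma_j$ and $u_j:=Qv_j$, we have $\|u_j\|_T=1$ whenever $\omega_j>0$. Moreover,*

$$\sum_j\omega_jv_j=\mu+h,\qquad\sum_j\omega_j\,u_j\otimes u_j=I-Q^2,\tag{A.5}$$

$$\delta:=\sum_j\omega_j=\operatorname{tr}(I-Q^2)=\|h\|_T^2+\langle h,\mu\rangle_T.\tag{A.6}$$

**Proof.** Minimize

$$\tfrac12\|h+\mu\|_T^2+\tfrac12\operatorname{tr}Q^2-\log\det Q$$

over $h\in\mathcal E$ and symmetric $Q\succ0$, subject to $\|QX_j\|_T\le\langle h,X_j\rangle_T$ for all $j$. The problem is convex and differentiable, with compact sublevel sets. It is strictly feasible: take $Q=I$ and let $h$ be a large multiple of $\sum_jX_j$.

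Hence, there are a minimizer and multipliers $\beta_j\ge0$, which vanish on slack constraints, such that

$$h+\mu=\sum_j\beta_jX_j,\qquad Q-Q^{-1}+\tfrac12(QA+AQ)=0,\qquad A:=\sum_j\frac{\beta_j\,X_j\otimes X_j}{\|QX_j\|_T}.$$

As $Q\succ0$, the map $A\mapsto QA+AQ$ is injective. The second equation therefore forces $A=Q^{-2}-I$, that is, $QAQ=I-Q^2$.

Setting $\omega_j:=\beta_j\sigma_j$ gives (A.5), which implies $Q\preceq I$. For (A.6), take the trace of the second identity in (A.5), and the inner product of the first with $h$. ∎

**Proposition 2** *On every path whose covariates have nonzero norm, and for every $b\ge0$, there is an admissible $D$ such that $\tau^2D\le64\rho^2(b,\tau)$.*

**Proof.** Apply Lemma 3 with $\mu=\lambda_b/\tau$. Since $\langle h,\mu\rangle_T\ge0$, (A.6) shows that $\|h\|_T^2$, $\langle h,\mu\rangle_T$ and $\operatorname{tr}(I-Q)$ are all at most $\delta$. For $a\ge0$,

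$$\sigma'a=\tau\langle h,\mu\rangle_T+\langle h,\lambda_a-\lambda_b\rangle_T\le\tau\delta+\sqrt\delta\,\|a-b\|_T.$$

Thus, $D:=\max(\delta,1)$ is admissible. If $\delta<3$, the result follows from (4). We suppose that $\delta\ge3$ and construct a packing near $\mu$.

*Step 1: concentrating the weights.* Consider the pairs $y_j:=(v_j,\,u_j\otimes u_j)$, with the Frobenius norm $\|\cdot\|_F$ on the second component. The operator $Q\oplus I$ maps each $y_j$ to a vector of norm at most $\sqrt2$. Apply Lemma 2 to $\omega$, with this operator, all the bounds equal to $\sqrt2$, $q=\delta$, $\zeta=0$ and $m=2\delta$.

We obtain $c\ge0$, supported where $\omega_j>0$, with $\sum_jc_j=\delta$, $\|c\|_0\le4\delta$ and $\|Y(c-\omega)\|^2\le\delta$. Define

$$x_0:=\sum_jc_jv_j,\qquad U:=\sum_jc_j\,u_j\otimes u_j.$$

By (A.5), and because $\|I-Q^2\|_F^2\le\operatorname{tr}(I-Q^2)=\delta$,

$$\|x_0-\mu\|_T\le2\sqrt\delta,\qquad\|U\|_F\le2\sqrt\delta.$$

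Let $\mathcal J:=\{j:c_j\ge1/8\}$. Since $\|c\|_0\le4\delta$, we have $\sum_{j\in\mathcal J}c_j\ge\delta/2$.

*Step 2: selecting separated covariates.* Choose $B\subseteq\mathcal J$ to maximize $2^{|B|}\det(\langle u_i,u_j\rangle_T)_{i,j\in B}$, where the empty set has value one. Let $k:=|B|$, and let $\Pi$ project onto the span of $\{u_i:i\in B\}$.

Adding an index multiplies the determinant by the squared distance of the new vector from this span. By maximality, $\|\Pi u_j\|_T^2\ge1/2$ for all $j\in\mathcal J$. Therefore

$$\delta/4\le\sum_{j\in\mathcal J}c_j\|\Pi u_j\|_T^2\le\operatorname{tr}(\Pi U)\le2\sqrt{k\delta},$$

so that $k\ge\delta/64$.

Similarly, deleting an index shows that each $u_i$, $i\in B$, is at distance at least $1/\sqrt2$ from the span of the others. As $Q$ is a contraction, the same is true of the $v_i$. Let $\mathcal L$ be the span of $\{v_i:i\in B\}$. Every $z\in\mathcal L$ can then be written as

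$$z=\sum_{i\in B}\langle w_i,z\rangle_T\,v_i,\qquad w_i\in\mathcal L,\quad\|w_i\|_T\le\sqrt2.$$

*Step 3: packing.* Define

$$\mathcal K:=\left\{z\in\mathcal L:\ \max_{i\in B}|\langle w_i,z\rangle_T|\le1/8,\ \ \|z\|_T\le\sqrt k/4\right\}.$$

Since $c_i\ge1/8$ on $B$, every point of $x_0+\mathcal K$ is a nonnegative combination of the covariates. Its distance from $\mu$ is at most $2\sqrt\delta+\sqrt k/4\le16.25\sqrt k$.

Let $g$ be standard Gaussian on $\mathcal L$, and let $z:=g/(8\sqrt2)$. We have $\Pr(\|g\|_T^2>8k)\le e^{-2k}2^{k/2}\le0.2^k$. By Šidák's inequality,

$$\Pr(z\in\mathcal K)\ge0.68^k-0.2^k\ge0.48^k.$$

The density of $g$ is at most $(2\pi)^{-k/2}$, and the unit ball has volume at most $(2\pi e/k)^{k/2}$. Hence, $z$ falls in any given ball of radius $\sqrt k/120$ with probability at most $(8\sqrt{2e}/120)^k\le0.16^k$.

Take a maximal subset of $\mathcal K$ with mutual distances at least $\sqrt k/120$. The balls of that radius around its points cover $\mathcal K$, so it has at least $3^k$ elements.

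Translate this subset by $x_0$ and multiply it by $\tau$. As $16.25/2000<1/120$, we find that $H(b,16.25\,\tau\sqrt k)\ge k$. By monotonicity, $H(b,\tau\sqrt k)\ge k$. We conclude that $\rho^2(b,\tau)\ge\tau^2k\ge\tau^2\delta/64$. ∎

### A.1.2 Proof of Theorems 1 and 2

**Proof of Theorem 1.** On the event in Lemma 1, apply Proposition 1 with the $D$ given by Proposition 2. ∎

**Proof of Theorem 2.** Let $r:=\rho_0/2$ and $H:=H(b^*,r)$. By (3) and monotonicity, $H\ge T\rho_0^2/\underline\lambda$. Each point $a$ of a set that attains $H$ satisfies

$$\mathrm{KL}(P_a,P_{b^*})\le\int_0^T\frac{(\lambda_a-\lambda_{b^*})^2}{\lambda_{b^*}}dt\le\frac{Tr^2}{\underline\lambda}\le\frac H4.$$

As $H>7$, Fano's inequality shows that any test among these points has average error probability at least $1/2$. The points are at least $\rho_0/4000$ apart. Apply this to the test that selects the point closest to $\tilde\lambda$. ∎

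### A.1.3 Proof of the Corollaries

**Proof of Corollary 1.** Apply Sudakov's inequality to the variables $T^{-1/2}\int_0^T(\lambda_a-\lambda_b)dW$, where $a$ ranges over a set that attains $H(b,r)$. This gives $(r/2000)\sqrt{H(b,r)}\le Cr\sqrt{d(b)}$. Hence, $H(b,r)\le Cd(b)$ for all $r$. ∎

**Proof of Corollary 2.** Assumption 2 holds with $n=1$, $\kappa=1/\nu$, $\eta=\nu$ and $\alpha\to0$. Let $I-Q$ be the projection onto the span of $\{X_j:j\in S\}$, and let $\sigma_j:=1\{j\notin S\}$.

For $a\ge0$, set $z:=a-b^*$, so that $\sigma'a=\|z_{S^c}\|_1$. If $\|z_{S^c}\|_1\le3\nu^{-1/2}\|z_S\|_1$, then $\sigma'a\le\sqrt{s/\phi}\,\|z\|_T$. Otherwise,

$$\|z\|_T\ge\sqrt\nu\,\|z_{S^c}\|_1-\|z_S\|_1\ge\tfrac23\sqrt\nu\,\sigma'a.$$

Hence, $D=\max\{s,\,s/\phi,\,9/(4\nu)\}$ is admissible at $b^*$, and Proposition 1 applies. ∎

**Proof of Corollary 3.** Take $b=b^*$ in Theorem 1, and use (4) with $\tau_0^2=\underline\lambda/T$. ∎

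**Proof of Corollary 4.** Order the $n$ intervals by the value of $Z$. They split into at most $1+\|b\|_0$ runs on which $\lambda_b$ is constant. Every element of $\mathcal T(b)$ is nondecreasing on each run.

The statistical dimension is monotone under inclusion and additive over products. For nondecreasing sequences of length $m$, it equals $\sum_{i\le m}1/i$ (Amelunxen et al., 2014). Thus, $d(b)\le(1+\|b\|_0)\log(en)$, as in Bellec (2018), and Corollary 1 applies. ∎

### A.1.4 Proof of Theorem 3

The constructions adapt known ideas to nonnegative covariates. For the first and third statements, see Lai and Wei (1982), Lattimore (2023) and Chen et al. (2026). The second uses a binary tree, as in Littlestone (1988).

Split $(0,T]$ into $J\le T$ blocks of length $\Delta:=T/J$. All intervals below are open on the left and closed on the right. Let $\psi_l$ equal $1$ on the first half of block $l$, $-1$ on its second half, and zero elsewhere.

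The variables $\varepsilon_l:=\Delta^{-1/2}\int\psi_l\,dN$ are i.i.d., with mean zero, variance one and fourth moment $3+1/\Delta\le4$. By Hölder's inequality, $\mathbb E|\varepsilon_l|\ge1/2$. If $J\to\infty$, Chebyshev's inequality gives, with probability going to one,

$$2J/3\le\sum_l\varepsilon_l^2\le2J,\qquad\sum_l|\varepsilon_l|\ge J/3.\tag{A.7}$$

By (A.1), in the frozen experiment $T\,\mathbb E\|\lambda_{\hat b}-1\|_T^2$ is at most (5) at $b^*$, with $W$ replaced by a compensated unit rate Poisson process. Our bounds on (5) will hold for both choices of $W$.

**Statements 1 and 3.** We define $z_l\in\mathbb R^2$ recursively, with $\|z_l\|_2=2^{l-J}$. Write

$$V_l:=\sum_{i\le l}z_iz_i',\qquad S_l:=\sum_{i\le l}z_i\varepsilon_i.$$

Take $z_1$ and $z_2$ along the two axes. For $l\ge3$, take $z_l$ orthogonal to $V_{l-1}^{-1}S_{l-1}$, by any fixed measurable rule. The process $Z:=\sum_lz_l\psi_l$ is predictable and has sample mean zero.

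The four covariates are $(1\pm Z_1)/2$ and $(1\pm Z_2)/2$. Each has sample mean $1/2$, and each pair sums to one. Hence, the model is correct and the Assumptions hold as stated. Their span has dimension three, so (5) is at most three.

The unconstrained fit is $N(T)/T+\theta'Z$, where $\theta:=\Delta^{-1/2}V_J^{-1}S_J$. Its squared error is at least $G_J/T$, where $G_l:=S_l'V_l^{-1}S_l$.

We have $G_2=\varepsilon_1^2+\varepsilon_2^2$. For $l\ge3$, the Sherman-Morrison formula and the choice of $z_l$ give

$$G_l=G_{l-1}+\frac{p_l}{1+p_l}\varepsilon_l^2,\qquad p_l:=z_l'V_{l-1}^{-1}z_l\ge\frac{\|z_l\|_2^2}{\operatorname{tr}V_{l-1}}\ge3.$$

By (A.7), $J/2\le G_J\le2J$. Taking $J=\lfloor T\rfloor$ proves Statement 3.

For Statement 1, take $J=\lfloor(\log_2T)/4\rfloor$. As $V_J\succeq4^{1-J}I$,

$$\|\theta\|_2^2\le4^{J-1}G_J/\Delta\le J^2/\sqrt T\to0.$$

Hence, $\|\theta\|_1\le N(T)/T$ with probability going to one. The unconstrained fit is then a nonnegative combination of the four covariates, so it equals $\lambda_{\hat b}$. Its squared error is at least $J/(2T)$.

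**Statement 2.** Let $w$ equal $1$ on the first and third quarters of every block, and $-1$ elsewhere. It is orthogonal to the constants and to every $\psi_l$. Let $s_l$ be the sign of $\varepsilon_l$, with $s_l=1$ if $\varepsilon_l=0$. For $\gamma\in\{-1,1\}^J$, define

$$R_\gamma:=\sum_l\gamma_l\psi_l\,1\{\gamma_i=s_i\text{ for all }i<l\},\qquad X_\gamma:=(2+w+R_\gamma)/4.$$

These covariates are predictable, take values in $[0,1]$, and have sample mean $1/2$. We add $X_0:=1$, and let $b^*$ put weight one on $X_0$ and zero elsewhere.

An element of $\mathcal T(b^*)$ has the form $x+\sum_\gamma a_\gamma(w+R_\gamma)$, with $x\in\mathbb R$ and $a_\gamma\ge0$. If its norm is at most one, orthogonality gives $|x|\le1$ and $\sum_\gamma a_\gamma\le1$.

Let $P_l:=\sum_{i\le l}s_i\psi_i$. Each $R_\gamma$ equals either $P_J$ or $2P_{l-1}-P_l$ for some $l$. For a frozen path, $T^{-1/2}\int P_l\,dW$ is a martingale in $l$ with final variance one. By Doob's inequality, its maximal absolute value has $L_2$ norm at most two. Hence, the square root of (5) is at most $1+1+3\cdot2=8$.

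On the actual data, consider $f:=w+P_J$. This equals $4X_\gamma-2X_0$ for $\gamma=(s_1,\dots,s_J)$, and $\|f\|_T^2=2$. By (A.7), with probability going to one,

$$\frac1T\int_0^Tf\,dM=\frac{\sqrt\Delta}T\sum_l|\varepsilon_l|+O_P(T^{-1/2})\ge\frac14\sqrt{\frac JT}.$$

If $\hat b_0>0$, then $f$ is a feasible direction at $\hat b$. The first order condition gives $\langle\lambda_{\hat b}-1,f\rangle_T\ge T^{-1}\int_0^T f\,dM$. By the Cauchy-Schwarz inequality, $\|\lambda_{\hat b}-1\|_T^2\ge J/(32T)$.

If $\hat b_0=0$, let $m:=\sum_\gamma\hat b_\gamma$. Projecting on the constants and on $w$,

$$\|\lambda_{\hat b}-1\|_T^2\ge(m/2-1)^2+m^2/16\ge1/5\ge J/(32T).$$

Since $J\ge(\log K)/2$, the proof is complete. ∎
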